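\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\comp}{\mathrm{Comp}}
\newcommand{\sumtwo}{\mathrm{Sum}_2}
\newcommand{\chk}{\mathrm{Check}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A dichotomy for transformers with infinite precision\\ and chain of thought}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-layer multi-head softmax transformers with infinite precision and a chain of thought, on the task of checking that each of $n$ input blocks satisfies a fixed constraint. If the constraint is a system of linear equations over the reals, constant size and one step suffice. For every other constraint, a transformer of size $n^{o(1)}$ needs $n^{1-o(1)}$ steps. The bound applies to SUM$_2$, and also to checking a bitwise XOR, a task whose VC dimension is at most 1 under every split of the input. We also show that $k$-fold function composition takes exactly $k$ steps.
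\end{abstract}

\section{Introduction}

Sanford, Hsu, and Telgarsky~\cite{sht} and Peng, Narayanan, and Papadimitriou~\cite{pnp} proved lower bounds for 1-layer softmax transformers by reductions from communication complexity. Such reductions need numbers to have few bits. Kozachinskiy~\cite{koz} removed this assumption, bounding the number of ReLU neurons in the output MLP instead. He showed that when the input is split in two, the communication matrix of a small transformer has small \emph{VC dimension}. This rules out size $n^{o(1)}$ for function composition and for SUM$_2$. Palindromes, whose matrix has VC dimension 1, can be recognized with constant size, and he proposed VC dimension as the explanation of the difference.

The argument was extended to many heads under the name of \emph{split VC dimension}~\cite{strassen}. Other precision-free lower bounds for one layer concern parity and related functions, through average sensitivity or polynomial degree~\cite{ksw,hsu,rst}. For several layers, Dooley et al.~\cite{dooley} bound the split VC dimension by $O(n^6)$, which is too large to exclude a language over a fixed alphabet.

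These results treat a single pass. With a \emph{chain of thought}, the transformer generates tokens one at a time, and each token determines the next attention query. The VC dimension argument then fails: two steps already compute function composition, whose VC dimension is linear. Lower bounds on the number of steps are known under hard attention~\cite{bks,amiri} and under bounded precision~\cite{pnp}.

\medskip

We prove such bounds for softmax attention with infinite precision. Our main result concerns the task of checking that each of $n$ blocks satisfies a fixed constraint $Y$. Palindromes correspond to $Y=\{00,11\}$, and SUM$_2$ contains the case $Y=\{00,01,10\}$. We classify all constraints (Theorems~\ref{thm:main} and~\ref{thm:upper}):
\begin{itemize}
\item if $Y$ is defined by linear equations over $\R$, one step and constant size suffice;
\item otherwise, transformers of size $n^{o(1)}$ need $n^{1-o(1)}$ steps, and $O(n)$ steps suffice.
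\end{itemize}
The second case includes checking that one binary string is the bitwise XOR of two others. This task has split VC dimension 1, constant threshold degree, and exponentially small average sensitivity. To our knowledge, no precision-free lower bound was known for it even with one head and one step.

We also show that $k$-fold function composition takes exactly $k$ steps, for $k\le n^{1/5}$ (Theorem~\ref{thm:comp}). The case $k=2$ is the composition lower bound of~\cite{koz,strassen}. For hard attention, the corresponding statement is due to Barcel\'o, Kozachinskiy, and Steifer~\cite{bks}.

One special case of the main result follows from classical work. With one head and a constant-size vocabulary, every comparison made by the transformer is a linear threshold function. The bound for SUM$_2$ then follows from Nisan's randomized protocol for such functions~\cite{nisan} and the randomized complexity of disjointness~\cite{ks}. This argument does not cover many heads, where the comparisons are polynomial. Nor does it cover XOR, whose randomized communication complexity is constant. We return to the XOR example at the end.

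\section{The model}

We consider functions $\Sigma^N\to\{0,1\}$, where $\Sigma$ is a finite alphabet. We write $[n]=\{1,\ldots,n\}$, and logarithms are binary. Our tasks are as follows.
\begin{itemize}
\item The input of $\comp^k_n$ is the list $\phi(1),\ldots,\phi(n)$ for a function $\phi\colon[n]\to[n]$. The output is 1 if applying $\phi$ to 1 exactly $k$ times gives 1.
\item The input of $\sumtwo^{n,n}$ is $a_1,\ldots,a_n\in\{-n,\ldots,n\}$. The output is 1 if $a_i+a_j=0$ for some $i,j$.
\item Fix $\Sigma$, $\ell$, and a nonempty \emph{constraint} $Y\subseteq\Sigma^\ell$. The input of $\chk^Y_n$ consists of $n$ blocks of length $\ell$. The output is 1 if all blocks are in $Y$.
\end{itemize}
We identify a word with its one-hot vector, which has a 0/1 coordinate for each pair of a position and a letter. A constraint $Y$ is \emph{affine} if its real affine hull contains no word of $\Sigma^\ell\setminus Y$. For $\Sigma=\{0,1\}$, this means that $Y$ is the set of Boolean solutions of a system of real linear equations. Thus $\{00,11\}$ is affine. The constraints $\{00,01,10\}$ and $\{000,011,101,110\}$ are not, because
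\begin{equation}\label{eq:examples}
(11)+(00)=(01)+(10),\qquad 2\cdot(111)+(000)=(011)+(101)+(110).
\end{equation}

\begin{definition}
A 1-layer transformer with $T\ge1$ steps, $H$ heads, and embedding dimension $d$ consists of
\begin{itemize}
\item a finite ordered set $\Gamma$ of ``thought tokens'', some of which are accepting;
\item a positional encoding $p\colon[N+T]\times(\Sigma\sqcup\Gamma)\to\R^d$ and an initial vector $h\in\R^d$;
\item key and query matrices $K_j,Q_j\in\R^{d\times d}$ for $j\in[H]$;
\item an output MLP $\mathcal N\colon\R^{d(H+1)}\to\R^\Gamma$ of any depth, with $s$ ReLU neurons and an affine output layer.
\end{itemize}
All weights are arbitrary reals. The size of the transformer is $\max\{d,H,s,\log|\Gamma|\}$.
\end{definition}

On input $x_1\ldots x_N$, the transformer generates tokens $\gamma_1,\ldots,\gamma_T$. Put $u_i=p(i,x_i)$ for $i\le N$ and $u_{N+t}=p(N+t,\gamma_t)$. The current vector is $h_1=h$ at the first step, and $h_t=u_{N+t-1}$ at step $t>1$. At step $t$, head $j$ returns
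\begin{equation}\label{eq:head}
\widehat h_{t,j}=\frac{\sum_{i<N+t}e^{\langle K_ju_i,Q_jh_t\rangle}u_i}{\sum_{i<N+t}e^{\langle K_ju_i,Q_jh_t\rangle}}.
\end{equation}
The token $\gamma_t$ is the index of the first largest coordinate of $\mathcal N(h_t,\widehat h_{t,1},\ldots,\widehat h_{t,H})$. The output is 1 when $\gamma_T$ is accepting.

Value matrices and residual connections can be absorbed into $\mathcal N$. The case $T=H=1$ contains the model of~\cite{koz}. Since $p$ is arbitrary, the order of the input positions plays no role.

\section{Proofs}

Let $m$ be the size of the transformer plus $\log(N|\Sigma|)$, and let $D=H(d+1)$. Exponents in $m^{O(1)}$ are absolute constants.

Fix a \emph{history} $\gamma_1\ldots\gamma_{t-1}$. The numerators and denominators in~\eqref{eq:head} then form a vector $Ex\in\R^D$, where $E$ is an affine map on $\R^{N|\Sigma|}$. Once we guess which neurons are active, every input to a neuron and every difference of two outputs is an affine function of $\widehat h_{t,1},\ldots,\widehat h_{t,H}$. Multiplying it by the $H$ positive denominators gives a polynomial in $Ex$ of degree at most $H$. Over all guesses we get at most $2^s(s+|\Gamma|^2)$ polynomials, which we call \emph{tests}. Their signs at $Ex$ determine the next token.

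A \emph{cell} of a polynomial $F$ is a connected component of $\{F\ne0\}$. We use three known facts, in which $\Delta\ge1$.
\begin{enumerate}
\item[(F1)] A polynomial of degree at most $\Delta$ on $\R^\nu$ has at most $6(2\Delta)^\nu$ cells (Warren~\cite{warren}; see~\cite[Lemma 8]{bv}).
\item[(F2)] Let $F\not\equiv0$ and $R$ be polynomials on $\R^\nu$ of degrees at most $\Delta$ and $\Delta'$, where $\Delta'\ge2\Delta$. Then the zero set of $F$ meets at most $2^{\nu+8}\Delta(\Delta')^{\nu-1}$ cells of $R$ (a special case of~\cite[Theorem 1.1]{bb}).
\item[(F3)] For every absolutely continuous probability measure on $\R^D$ and every power of two $r$, there is a nonzero polynomial of degree at most $3D^2r$ whose cells all have measure at most $r^{-D}$.
\end{enumerate}
Fact (F3) is polynomial partitioning~\cite{gk}, with the constant of~\cite[Lemma 6]{bv}. It follows from the Stone--Tukey theorem~\cite{st}: for $0\le j<D\log r$, bisect the $2^j$ current parts by a polynomial of degree at most $\lceil D2^{j/D}\rceil$, and multiply these polynomials.

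Our first lemma says that the next token can be certified with a large relative margin, whatever the weights are. The reason is that a test takes few orders of magnitude on words. A similar observation about subset sums is due to Goemans (see~\cite{radzik}).

\begin{lemma}\label{lem:cells}
Fix a history and $\eps\in(0,1)$. There is a polynomial $F$ on $\R^D$ of degree at most $2^{m^{O(1)}}/\eps$, with $F(Ez)\ne0$ for all integer vectors $z$, that has the following property. For every cell $U$ of $F$ containing the image of a word, there is a family $\mathcal F$ of polynomials of degree at most $H$ such that
\begin{enumerate}
\item[(a)] $|f|<\eps$ on $U$ for every $f\in\mathcal F$;
\item[(b)] all words $x$ with $|f(Ex)|<1$ for every $f\in\mathcal F$ give the same next token.
\end{enumerate}
In particular, the cell of $Ex$ determines the next token.
\end{lemma}

\begin{proof}
Fix a test $P$. For a word $x$, the value $P(Ex)$ is linear in the 0/1 vector of all monomials in $x$ of degree at most $H$. This vector has length $M\le(N|\Sigma|+1)^H$. Go through the words in non-decreasing order of $|P(Ex)|$, and select a word whenever its monomial vector is linearly independent of those selected before. At most $M$ words are selected.

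Let $x'$ be the last selected word that does not come after $x$. By Cramer's rule, the vector of $x$ is a combination of the vectors selected up to $x'$, with coefficients at most $M!$ in absolute value. Hence
\[|P(Ex')|\le|P(Ex)|\le M\cdot M!\cdot|P(Ex')|.\]
Taking geometric progressions with ratio $1+\eps/4$, we obtain $O(M^3/\eps)$ numbers $c\ne0$ such that every nonzero value $P(Ex)$ is within $\eps|c|/4$ of one of them. For these numbers put $f_{P,c}=(P-c)/|c|$. Also put $f_{P,0}=P/\rho$, where $\rho$ is the least nonzero value of $|P(Ex)|$ on words, or 1 if there is none. Every word $x$ satisfies $|f_{P,c}(Ex)|\le\eps/4$ for some $c$. Conversely, $|f_{P,c}(Ex)|<1$ implies that $P(Ex)$ has the sign of $c$, including when $c=0$.

Choose $\eps'\in(\eps/2,\eps)$ different from the countably many numbers $|f_{P,c}(Ez)|$ with $z$ an integer vector. Set $F=\prod_{P,c}(f_{P,c}^2-\eps'^2)$. On a cell $U$ no factor changes sign, so we can let $\mathcal F$ consist of those $f_{P,c}$ with $|f_{P,c}|<\eps'$ on $U$. If $U$ contains the image of a word, this family has a member for every test $P$, which gives~(b).
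\end{proof}

A \emph{box} is a product $\beta=\beta_1\times\cdots\times\beta_G$ of nonzero finite measures on finite sets $\Omega_1,\ldots,\Omega_G$. Its mass is denoted by $|\beta|$. A map $e\colon\prod_g\Omega_g\to\R^D$ is \emph{additive} if it has the form $e(\omega)=\sum_ge_g(\omega_g)$. The next statement is a version of the semialgebraic regularity lemma~\cite{fps,ty} with explicit dependence on the dimension. Its proof follows Bukh and Vasileuski~\cite{bv}.

\begin{lemma}\label{lem:split}
Let $e$ be additive, and let $F$ be a polynomial of degree at most $\Delta$ with no zeros on the image of $e$. Call a box pure if $e$ maps its support into one cell of $F$. Every box is a sum of at most $2^\kappa$ boxes, of which the pure ones carry at least $63/64$ of the mass. Here $\nu=GD$ and $2\le\kappa=O(\nu^2\log\nu+\nu\log\Delta)$.
\end{lemma}

\begin{proof}
Spread the mass of each $\omega_g$ uniformly over a ball around $e_g(\omega_g)$. Take the balls so small that $F$ has no zero on any sum of $G$ of them, one for each $g$. After normalization we get absolutely continuous probability measures $\mu_1,\ldots,\mu_G$ on $\R^D$.

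Let $r$ be the least power of two with $r\ge2^{14}\Delta(6GD^2)^\nu$, and let $R_g$ be given by (F3) for $\mu_g$. The polynomial $R=\prod_gR_g(z_g)$ on $\R^\nu$ has degree at most $3GD^2r$. Its cells are the products $C=\prod_gC_g$ of cells of the $R_g$. Each has measure at most $r^{-\nu}$, and by (F1) there are at most $2^\kappa$ of them. By (F2), the cells that contain a zero of $F(z_1+\cdots+z_G)$ have total measure at most
\[2^{\nu+8}\Delta(3GD^2r)^{\nu-1}r^{-\nu}\le1/64.\]

For a cell $C$, multiply each weight $\beta_g(\omega_g)$ by the fraction of its ball that lies in $C_g$. The resulting products sum to $\beta$, and their masses are proportional to the measures of the cells. Discard those of mass zero. If $C$ contains no zero of $F(z_1+\cdots+z_G)$, the connected set $C_1+\cdots+C_G$ lies in one cell of $F$. Every $\omega$ in the support of the corresponding box has $e(\omega)$ in that same cell, since the sum of its balls meets $C_1+\cdots+C_G$. So this box is pure.
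\end{proof}

These two lemmas already settle function composition.

\begin{theorem}\label{thm:comp}
Let $2\le k\le n^{1/5}$. Then $\comp^k_n$ is computed in $k$ steps by a transformer of size $O(\log n)$. No transformer of size $n^{o(1)}$ computes it in fewer than $k$ steps.
\end{theorem}

\begin{proof}
For the upper bound, let $\Gamma=[n]$, with only 1 accepting. Encode input position $i$ by $(i,i^2,\phi(i),0,0)$ and thought token $\gamma$ by $(0,0,0,\gamma,1)$. Let $h$ encode the token~1. When the current token is $\gamma$, one head can give score $\lambda(2\gamma i-i^2)$ to input position $i$ and score 0 to thought tokens. The unique maximum is at $i=\gamma$. For large $\lambda$, the third coordinate $v$ of the head is therefore within $1/3$ of $\phi(\gamma)$. The outputs $2\gamma'v-\gamma'^2$, $\gamma'\in\Gamma$, then select $\phi(\gamma)$.

For the lower bound, we find two inputs with different answers and the same first $k-1$ tokens. (If $T<k-1$, extend $p$ arbitrarily and let the transformer continue.) Take disjoint sets $V_1,\ldots,V_{k-1}\subseteq\{3,\ldots,n\}$ of size $w=\lfloor(n-2)/k\rfloor$, and put $V_0=\{1\}$, $V_k=\{1,2\}$. Let $X_j$ be the set of maps $V_j\to V_{j+1}$. We use inputs made of one map from each of $X_0,\ldots,X_{k-1}$, with all other values of $\phi$ fixed.

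For $t=0,\ldots,k-1$, we construct fixed maps in $X_0,\ldots,X_{t-1}$, leading from 1 to a point $c\in V_t$, and sets $S_j\subseteq X_j$ for $t\le j<k$, such that:
\begin{itemize}
\item all the resulting inputs generate the same first $t$ tokens;
\item the values $\psi(c)$, $\psi\in S_t$, cover more than half of $V_{t+1}$;
\item $|S_j|\ge2^{-t(\kappa+1)}|X_j|$ for $j>t$, where $\kappa=k^2m^{O(1)}$.
\end{itemize}
For $t=0$ take $S_j=X_j$. For $t=k-1$ the first two properties give the required inputs.

To pass from $t$ to $t+1$, keep one representative $\psi\in S_t$ for each value of $\psi(c)$. Take $E$ and $F$ for the current history, using Lemma~\ref{lem:cells} with $\eps=1/2$. We have $Ex=a_\psi+e(\psi_{t+1},\ldots,\psi_{k-1})$, where $e$ is additive in the remaining maps. Apply Lemma~\ref{lem:split} to the uniform distribution on $\prod_{j>t}S_j$ and the polynomial $z\mapsto\prod_\psi F(a_\psi+z)$, which has at most $n$ factors. Some pure box has mass at least $2^{-\kappa-1}$. Replace the sets $S_j$, $j>t$, by the factors of its support. The third property is preserved, and the next token now depends only on $\psi$.

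Call a point of $V_{t+1}$ poor if its images under the maps in $S_{t+1}$ cover at most half of $V_{t+2}$. By the density of $S_{t+1}$, the number of poor points is at most $k(\kappa+1)\le k^3n^{o(1)}<w/2$. Hence $\psi(c)$ is not poor for some representative $\psi$, and we fix this map.
\end{proof}

We turn to the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. If $Y$ is not affine and $n$ is large enough in terms of $Y$, then every transformer computing $\chk^Y_n$ makes at least $n/m^{c_0}$ steps. In particular, size $n^{o(1)}$ requires $n^{1-o(1)}$ steps.
\end{theorem}

We generate an accepted word as a sum of independent random parts, and find a large product set of such sums that lies in a single cell at every step (Lemma~\ref{lem:amortize}). A polynomial that is small on a sumset stays small well outside it (Lemma~\ref{lem:extrapolate}), so words near this sumset generate the same chain of thought. Lemmas~\ref{lem:span} and~\ref{lem:equal} then produce a nearby word that violates the constraint.

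Lemma~\ref{lem:amortize} is a density increment argument. It pays for the $T$ steps additively, which is why the final bound is nearly linear.

\begin{lemma}\label{lem:amortize}
Let $\beta$ be a box of mass 1, and let $L$ be a set with $\beta(L)\ge2^{-b}$. For $t\in[T]$, let $e^t,F_t$ be as in Lemma~\ref{lem:split}, with a common $\kappa$, and let $U_t$ be a cell of $F_t$ containing $e^t(L)$. Then there is a product set $A=\prod_gA_g$ such that $e^t(A)\subseteq U_t$ for all $t$ and $\beta(L\cap A)\ge2^{-\kappa(b+2T)}$.
\end{lemma}

\begin{proof}
For a box $\alpha\le\beta$ put $\Phi(\alpha)=\alpha(L)/|\alpha|^{1-1/\kappa}$. Then $\Phi(\alpha)\le\alpha(L)^{1/\kappa}\le1$. Start with $\alpha=\beta$. Call $t$ settled if $e^t$ maps the support of $\alpha$ into $U_t$. While some $t$ is unsettled, split $\alpha$ by Lemma~\ref{lem:split} for $e^t,F_t$.

Either the pure boxes or the impure boxes carry at least half of $\alpha(L)$. Let this group have total mass $\theta|\alpha|$. By concavity, the sum of $|\alpha'|^{1-1/\kappa}$ over its at most $2^\kappa$ boxes is at most $2(\theta|\alpha|)^{1-1/\kappa}$. So the group contains a box with
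\[\Phi(\alpha')\ge\frac{\Phi(\alpha)}{4\theta^{1-1/\kappa}}.\]
Replace $\alpha$ by $\alpha'$. If $\alpha'$ is impure, then $\theta\le1/64$ and $\Phi$ at least doubles. If it is pure, then $\Phi$ drops by a factor of at most 4, and $t$ becomes settled because the support of $\alpha'$ meets $L$.

Settled indices stay settled, so the second case occurs at most $T$ times. As $\Phi\le1$, the process stops, with $\Phi(\alpha)\ge2^{-b-2T}$. Let $A$ be the support of the final box. Then $\beta(L\cap A)\ge\alpha(L)\ge\Phi(\alpha)^\kappa$.
\end{proof}

\begin{lemma}\label{lem:extrapolate}
Let $G=DH^2+1$, and let $Z_1,\ldots,Z_G\subseteq\R^D$ be finite sets containing $0$. Let $f$ be a polynomial of degree at most $H$ with $|f|\le\eps$ on $Z_1+\cdots+Z_G$. If $C\ge1$ and $\eta\in C\cdot\conv(Z_g\cup-Z_g)$ for every $g$, then $|f(\eta)|\le(4CDH)^{2H^2}\eps$.
\end{lemma}

\begin{proof}
We repeatedly \emph{extract a basis} as follows. Take a largest linearly independent family with at most one vector from each remaining set $Z_g$. Among such families spanning the same subspace, choose one of largest volume, and remove the at most $D$ sets that it uses. Every vector of a remaining set lies in this subspace, by maximality. Its coordinates in the basis are at most 1 in absolute value, since otherwise an exchange would increase the volume.

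Write $f(z)=f(0)+\sum_{j=1}^HB_j(z,\ldots,z)$, where $B_j$ is a symmetric $j$-linear form. Put $\eps_{H+1}=\eps$ and $\eps_r=(2DH)^{2H}\eps_{r+1}$. For $r=H,\ldots,1$, stage $r$ extracts $r$ bases in succession. We claim that after stage $r$ we have $|B_j|\le\eps_r$ for all $j\ge r$, whenever all arguments come from remaining sets.

Only $j=r$ needs proof. Take one vector from each basis of this stage, say $v_1,\ldots,v_r$. They come from different sets, so every subset sum $v_S$ belongs to $Z_1+\cdots+Z_G$. By polarization,
\[r!\,B_r(v_1,\ldots,v_r)=\sum_{S\subseteq[r]}(-1)^{r-|S|}\Big(f(v_S)-\sum_{j>r}B_j(v_S,\ldots,v_S)\Big).\]
The previous stage gives $|B_j(v_S,\ldots,v_S)|\le H^H\eps_{r+1}$ for $j>r$. Thus the right-hand side is at most $2^HH^{H+1}\eps_{r+1}$ in absolute value. For arguments from the remaining sets, expand the $i$th argument in the $i$th basis. This costs a factor of at most $D^H$ and proves the claim.

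At most $DH^2$ sets are removed, so some $Z_g$ remains after stage 1. Writing $\eta$ in terms of this set gives $|f(\eta)|\le(H+1)C^H\eps_1\le(4CDH)^{2H^2}\eps$.
\end{proof}

A \emph{$\delta$-random subset} contains each element independently with probability $\delta$. The next lemma adapts the dissociated-set argument of inverse Littlewood--Offord theory~\cite{tv}.

\begin{lemma}\label{lem:span}
Let $(v_j)_{j\in\mathcal M}$ be a finite family of vectors, and put $v(\omega)=\sum_{j\in\omega}v_j$ for $\omega\subseteq\mathcal M$. Suppose that a $\delta$-random subset belongs to a family $A$ with probability at least $2^{-b}$, where $0<\delta\le1/2$ and $b$ is a positive integer. Let $W=\{v(\omega)-v(\omega'):\omega,\omega'\in A\}$. Then there is $J\subseteq\mathcal M$ with $|J|\le b+1$ such that all but at most $(b+2)\log(2|\mathcal M|+2)/\delta$ indices $i\in\mathcal M$ have a representation
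\begin{equation}\label{eq:rep}
v_i=\sum_{j\in J}\sigma_jv_j+w,\qquad\sigma_j\in\{-1,0,1\},\quad w\in W.
\end{equation}
\end{lemma}

\begin{proof}
Call $J$ free if no combination of the $v_j$, $j\in J$, with coefficients in $\{-1,0,1\}$, not all zero, lies in $W$. Let $X(J)$ be the set of indices with no representation~\eqref{eq:rep}. Since $0\in W=-W$, if $J$ is a maximal free subset of a set $R$, then $R\cap X(J)=\varnothing$.

Generate $\omega$ by taking a $2\delta$-random subset $R$ and keeping each of its elements with probability $1/2$. Suppose that $R$ contains a free set $J$ of size $b+2$. For each value of $\omega\setminus J$, at most one value of $\omega\cap J$ gives $\omega\in A$. So $\Pr[\omega\in A\mid R]\le2^{-b-2}$.

Otherwise $R$ misses $X(J)$ for some $J$ with $|J|\le b+1$. If the lemma were false, the probability of this would be at most
\[(|\mathcal M|+1)^{b+1}(2|\mathcal M|+2)^{-(b+2)}\le2^{-b-2}.\]
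Together these bounds give $\Pr[\omega\in A]<2^{-b}$, a contradiction.
\end{proof}

The last lemma uses the polynomial method bound on the Sperner capacity of a directed cycle (see~\cite{cfgls,blokhuis} for the triangle).

\begin{lemma}\label{lem:equal}
Let $q\ge2$, $I\subseteq[n]$, and $\sigma_i\in\{-1,0,1\}^R$ for $i\in I$. Independently for each $i$, give it each of the colors $1,\ldots,q$ with probability $\pi$, and no color with probability $1-q\pi$. Except with probability $(2n+1)^{q(R+1)}(1-\pi)^{|I|}$, there are nonempty sets $I_1,\ldots,I_q$, with $I_a$ of color $a$, such that $\sum_{i\in I_a}\sigma_i$ is the same for all $a$.
\end{lemma}

\begin{proof}
Append a coordinate equal to 1 to every $\sigma_i$. Condition on the set $S$ of colored elements, so that the coloring is uniform in $[q]^S$. Call a coloring bad if the required sets do not exist. Group the bad colorings by their $q$ sums of $\sigma_i$ over color classes. There are at most $(2n+1)^{q(R+1)}$ groups.

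We add colors modulo $q$. Suppose that distinct colorings $\chi,\chi'$ of one group satisfy $\chi'_i\in\{\chi_i,\chi_i+1\}$ for all $i$. Put $I_a=\{i:\chi_i=a,\ \chi'_i=a+1\}$. In passing from $\chi$ to $\chi'$, class $a$ loses $I_a$ and gains $I_{a-1}$. Hence all $I_a$ have the same sum. By the appended coordinate they have the same size, so all are nonempty. This contradicts the badness of $\chi$.

Consequently, the real polynomial $\prod_{i\in S}\prod_{a\in[q]\setminus\{\chi_i,\chi_i+1\}}(z_i-a)$ is nonzero at $\chi$ and vanishes at all other members of its group. The polynomials of one group are thus linearly independent. They have degree $q-2$ in each variable, so a group has at most $(q-1)^{|S|}$ members. Finally, $\mathbb E\,(1-1/q)^{|S|}=(1-\pi)^{|I|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Some word outside $Y$ is an affine combination of words of $Y$, and the coefficients can be taken rational. Clear the denominators, move the negative terms to the other side, and add every word of $Y$ to both sides. We obtain an identity
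\[x_1+\cdots+x_q=y_1+\cdots+y_q,\qquad q\ge2,\]
where $\{y_1,\ldots,y_q\}=Y$, all $x_a$ are words in the affine hull of $Y$, and $x_1\notin Y$. There are numbers $\lambda_{a,a'}$ with
\begin{equation}\label{eq:lambda}
x_a-y_a=\sum_{a'}\lambda_{a,a'}(y_{a'}-y_1)\ \text{ for all }a,\qquad\sum_a\lambda_{a,a'}=0\ \text{ for all }a'.
\end{equation}
Indeed, choose any representations for $a<q$, and take the negative of their sum for $a=q$. Let $\Lambda=1+\sum_{a,a'}|\lambda_{a,a'}|$. As $m\ge\log n$, we may assume $q,\Lambda\le m$. Set
\[G=DH^2+1,\qquad C=2\Lambda n,\qquad\eps=\tfrac12(4CDH)^{-2H^2},\qquad\delta=m^{-c},\]
where $c$ is a large absolute constant. In particular, $Gq\delta\le1/2$. The exponents in $m^{O(1)}$ below do not depend on $c$. We assume $T\le\delta^2n$ and derive a contradiction, which proves the theorem with $c_0=2c$.

\medskip\noindent\emph{A random word.}
Let $\mathcal M=[n]\times[q]$. Let $v_{i,a}$ be the vector equal to $y_a-y_1$ in block $i$ and to zero elsewhere. Take independent $\delta$-random subsets $\omega_1,\ldots,\omega_G$ of $\mathcal M$, and form the integer vector
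\[z(\omega)=(y_1y_1\ldots y_1)+v(\omega_1)+\cdots+v(\omega_G).\]
Call $\omega$ proper if for each block $i$ there is at most one pair $(g,a)$ with $(i,a)\in\omega_g$. In this case $z(\omega)$ is a word in $Y^n$. The probability of being proper is at least $(1-(Gq\delta)^2/2)^n\ge2^{-(Gq\delta)^2n}$.

\medskip\noindent\emph{A product set inside the cells.}
Apply Lemma~\ref{lem:cells} with our $\eps$ to every history. Since $\log(1/\eps)\le m^{O(1)}$, all the degrees are at most $2^{m^{O(1)}}$. A word visits one cell at each step, and the cells visited so far determine the next history. By (F1), there are at most $2^{Tm^{O(1)}}$ sequences of cells. So there is a set $L$ of proper $\omega$, of probability at least $2^{-m^{O(1)}\delta^2n}$, whose words all visit the same cells $U_1,\ldots,U_T$. Let $E_t$ and $\mathcal F_t$ be the corresponding affine maps and families of polynomials.

The maps $\omega\mapsto E_tz(\omega)$ are additive and avoid the zeros of the polynomials $F$ of Lemma~\ref{lem:cells}, even for improper $\omega$. Lemma~\ref{lem:amortize} applies with $\kappa\le m^{O(1)}$. It gives $A=\prod_gA_g$ and a positive integer $b\le m^{O(1)}\delta^2n$ such that
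\begin{equation}\label{eq:box}
E_tz(A)\subseteq U_t\ \text{ for all }t,\qquad\Pr[L\cap A]\ge2^{-b}.
\end{equation}

\medskip\noindent\emph{Sets of blocks with equal sums.}
Each $A_g$ has probability at least $2^{-b}$. Let $J_g$ and $W_g$ be given by Lemma~\ref{lem:span}. Over all $g$, the number of exceptional indices is at most $m^{O(1)}\delta n\le n/2$. Let $I$ be the set of blocks $i$ such that no $(i,a)$ is exceptional for any $g$, so that $|I|\ge n/2$. For $i\in I$, $a\in[q]$, and $g\in[G]$, fix a representation
\begin{equation}\label{eq:signature}
v_{i,a}=\sum_{j\in J_g}\sigma_i(g,a,j)\,v_j+w_{i,a,g},\qquad w_{i,a,g}\in W_g.
\end{equation}
This defines vectors $\sigma_i\in\{-1,0,1\}^R$ with $R\le Gq(b+1)$.

Give $i\in I$ the color $a$ if there is exactly one pair $(g,a')$ with $(i,a')\in\omega_g$, and this pair has $a'=a$. Blocks are colored independently, and each color has probability $G\delta(1-\delta)^{Gq-1}\ge\delta$. For $c$ large enough, the failure probability in Lemma~\ref{lem:equal} is at most
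\[2^{m^{O(1)}\delta^2n-\delta n/2}<2^{-b}.\]
By~\eqref{eq:box}, some $\omega\in L\cap A$ admits sets $I_1,\ldots,I_q$ as in that lemma. Fix this $\omega$.

\medskip\noindent\emph{A wrongly accepted word.}
The word $y=z(\omega)\in Y^n$ has $y_a$ in every block of $I_a$. For each $a$, replace these blocks by $x_a$, and call the resulting word $x$. As $I_1\ne\varnothing$, we have $x\notin Y^n$. By~\eqref{eq:lambda},
\[x-y=\sum_{a,a'}\lambda_{a,a'}\sum_{i\in I_a}v_{i,a'}.\]
Fix $g$ and substitute~\eqref{eq:signature}. The coefficient of $v_j$, $j\in J_g$, is
\[\sum_{a'}\sum_a\lambda_{a,a'}\sum_{i\in I_a}\sigma_i(g,a',j)=0,\]
because the innermost sum does not depend on $a$ and $\sum_a\lambda_{a,a'}=0$. Thus $x-y$ is a combination of elements of $W_g$ whose coefficients have total absolute value at most $\Lambda n$. Put $Z_g=\{v(\omega')-v(\omega_g):\omega'\in A_g\}$. Then $0\in Z_g$ and $W_g=Z_g-Z_g$, so
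\[x-y\in C\cdot\conv(Z_g\cup-Z_g)\qquad\text{for every }g.\]

Moreover, $y+Z_1+\cdots+Z_G=z(A)$. Let $f\in\mathcal F_t$. By~\eqref{eq:box} and Lemma~\ref{lem:cells}(a), we have $|f|<\eps$ on the image of this sumset under $E_t$. Apply Lemma~\ref{lem:extrapolate} to the polynomial $u\mapsto f(E_ty+u)$ and the images of the $Z_g$ under the linear part of $E_t$. It gives $|f(E_tx)|\le1/2$.

By Lemma~\ref{lem:cells}(b) and induction on $t$, the words $x$ and $y$ generate the same tokens. The transformer accepts $y$, so it also accepts $x\notin Y^n$, a contradiction.
\end{proof}

\begin{corollary}
For even $n$, a transformer of size $n^{o(1)}$ needs $n^{1-o(1)}$ steps to compute $\sumtwo^{n,n}$.
\end{corollary}

\begin{proof}
We use the reduction from~\cite{koz}. Given $n/2$ blocks of two bits, replace every 0 by the integer 1. In block $i$, replace a 1 in the first place by $2i$, and a 1 in the second place by $-2i$. Two entries sum to zero exactly when some block is $11$. Absorbing this substitution into $p$ and exchanging accepting and rejecting tokens, we get a transformer for $\chk^Y_{n/2}$ with $Y=\{00,01,10\}$. This constraint is not affine by~\eqref{eq:examples}.
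\end{proof}

The upper bounds complete the classification. The first extends the palindrome construction of~\cite{koz}.

\begin{theorem}\label{thm:upper}
If $Y$ is affine, then a transformer of size $O(1)$ computes $\chk^Y_n$ in one step. For every $Y$, a transformer of size $O(1)$ computes $\chk^Y_n$ in $\ell n$ steps.
\end{theorem}

\begin{proof}
Let $Y$ be affine. Its affine hull is defined by equations with integer coefficients, and every word outside $Y$ violates one of them. A generic integer combination of these equations gives an integer-valued function $\psi(u)=\sum_{j=1}^\ell\psi_j(u_j)$ whose zeros in $\Sigma^\ell$ are exactly the words of $Y$. Take $B>1+\max|\psi|$. Then $S=\sum_iB^{-i}\psi(\text{block }i)$ is zero exactly when all blocks are in $Y$, as the first nonzero term outweighs the rest. One head with uniform attention computes $S/N$. Give the accepting token output 0 and priority in ties. Give the rejecting token output $|S|/N$, which takes two neurons.

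For general $Y$, let $\Gamma$ be the set of states of a deterministic automaton for $Y^*$. At step $t$, the current vector holds $t$, a constant 1, and the one-hot encoding of the state. Scores $\lambda(2ti-i^2)$, as in Theorem~\ref{thm:comp}, put more than half of the attention on input position $t$. The head returns the total weight $w_\sigma$ of each letter $\sigma$. For each pair $(\gamma,\sigma)$, use a neuron $\mathrm{ReLU}(\mathbf 1[\text{the state is }\gamma]+w_\sigma-1)$, and add it to the output of the state reached from $\gamma$ by $\sigma$. The correct next state gets output above $1/2$, and all others get output below $1/2$.
\end{proof}

Finally, consider again the XOR constraint $Y=\{000,011,101,110\}$. The set $Y^n$ is a linear code. However the positions are split in two, the input is accepted exactly when the two parts have equal syndromes. Any two columns of the communication matrix are therefore equal or have disjoint supports, and its VC dimension is at most 1. Two parties can even solve the task by sending one real number each, to be compared for equality. Under every split, then, checking XOR is an equality problem, as is checking a palindrome. Yet palindromes take one step and XOR takes $n^{1-o(1)}$. They differ because the palindrome equations are linear over $\R$, while the XOR equations are linear only modulo 2.

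\end{document}
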